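\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ud}{{\underline{d}}}
\newcommand{\ue}{{\underline{\varepsilon}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TS}{\mathrm{TSyl}}

\begin{document}

\title{Continuous choice of dual minimal bases for generic polynomial matrices with given row degrees}
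\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the real or complex $m\times(m+n)$ polynomial matrices with row degrees at most $d_1,\ldots,d_m$, where $D=\sum_i d_i\geq 1$. Dopico and Van Dooren proved that the generic ones, those with full-trimmed-Sylvester-rank, are minimal bases whose dual minimal bases can be chosen to vary smoothly under small perturbations. This paper determines when a single continuous choice can be made on the whole of this generic set. Over $\CC$, this is possible if and only if $n=1$, or $n=2$ and $D$ is odd, or $D\in\{n-1,n\}$. Over $\RR$, there are exactly two further families, which come from the quaternions and the octonions: $m=1$, $n\in\{3,7\}$ and $n$ divides $D$; and $n\in\{4,8\}$, $D=n+1$ and only one $d_i$ is nonzero. We also prove that, over $\CC$, no continuous choice exists on the set of all minimal bases with given row degrees and given nongeneric right minimal indices. The obstructions in the generic case are obtained from a homotopy commutative concatenation of striped Hankel matrices and from the torus theorem of Hubbuck and Lin.
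\end{abstract}

\section{Introduction}\label{sec.intro}

Minimal bases describe rational vector spaces by polynomial vectors of the least possible degrees. They have been used in linear systems and coding theory since the work of Forney \cite{For}. Pairs of dual minimal bases are also the building blocks of many linearizations of polynomial matrices \cite{DLPV} and of solutions of inverse eigenstructure problems \cite{DDMV}. In geometric modeling, a minimal basis dual to a single row is called a $\mu$-basis of the rational curve parametrized by that row \cite{CSC,HHK}.

A dual minimal basis is not unique, so any statement about its dependence on the data involves a choice. Van Dooren and Dopico studied this choice for $m\times(m+n)$ polynomial matrices of bounded degree \cite{VD}, and then for matrices with row degrees bounded by an arbitrary list $d_1,\ldots,d_m$ \cite{DV}. They identified an open and dense set, that of the full-trimmed-Sylvester-rank matrices, on which the degrees of the dual minimal bases are constant. They proved that, near each matrix of this set, a dual minimal basis can be chosen whose variation is bounded by a multiple of the perturbation \cite[Theorem 8.1]{DV}. Thus nothing singular happens at any point of the generic set. It is then natural to ask whether the local choices fit together: is there one continuous rule that assigns a dual minimal basis to every full-trimmed-Sylvester-rank matrix?

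We answer this question for all $m,n\geq1$ and all lists with $D=\sum_i d_i\geq1$, over the real and the complex numbers. Over $\CC$, the rule exists exactly when $n=1$, when $n=2$ and $D$ is odd, and when $D\in\{n-1,n\}$. Over $\RR$, it exists in these cases and in exactly two more. The first is $m=1$, $n\in\{3,7\}$ and $n\mid D$. The second is $n\in\{4,8\}$ and $D=n+1$, with only one nonzero $d_i$. In every other case, any algorithm for dual minimal bases is discontinuous at some generic matrix. Perhaps the most unexpected feature of the answer is its dependence on the row degrees. The generic right minimal indices depend only on $n$ and $D$, and so does the answer over $\CC$. Over $\RR$, however, it can depend on how $D$ is distributed among the rows.

The closest earlier results concern constant matrices. Byrd and Schnabel \cite{BS} deduced from classical theorems on Stiefel manifolds that, apart from a few sizes, a null space basis cannot be chosen continuously for all full rank matrices. This settles our problem when $D\leq n$, because the first trimmed Sylvester matrix is then an arbitrary matrix of full row rank. For $D>n$ the relevant matrices are highly structured, and an obstruction on the set of all matrices need not survive on them. Hazewinkel \cite{Haz} proved nonexistence theorems of a similar flavor for continuous canonical forms of linear systems. For plane curves of even degree, local sections giving generic $\mu$-bases were constructed by Cox, Kustin, Polini and Ulrich \cite[Section 5]{CKPU}, and explicit formulas for plane quartics have recently been given in \cite{HS}. As far as we know, the global problem for $D>n$ has not been treated before, even for one row.

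The vector bundles that govern the problem are stably trivial, so their Chern, Stiefel--Whitney and Pontryagin classes give no information. We show instead that a continuous rule would produce a way of averaging unitary or orthogonal matrices that is symmetric up to homotopy. The effect of such an average on homotopy groups is computed as in Eckmann's theory of means \cite{Eck}, and it is then restricted by the torus theorem of Hubbuck \cite{Hub} and Lin \cite{Lin}.

The paper is organized as follows. Section \ref{sec.prelim} contains the definitions and the known results that we use. Section \ref{sec.exist} constructs the continuous choices. Section \ref{sec.hankel} builds dual minimal bases from mosaic Hankel matrices, and Section \ref{sec.concat} introduces an operation on these matrices. The obstructions are derived in Section \ref{sec.obstr}, and the main result, Theorem \ref{thm.main}, is proved in Section \ref{sec.main}. Section \ref{sec.nongeneric} deals with nongeneric minimal indices over $\CC$, and Section \ref{sec.concl} presents the conclusions.

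\section{General preliminaries and continuous dual bases}\label{sec.prelim}

The first part of this section recalls what we need from \cite{DV,For} and defines the object of study. The second part collects the topological results that are used without proof.

Throughout the paper, $\FF$ is $\RR$ or $\CC$, $m,n\geq1$, and $\ud=(d_1,\ldots,d_m)$ is a list of nonnegative integers. We put
\[
p:=m+n,\qquad D:=\sum_{i=1}^m d_i\geq1,\qquad k:=\lceil D/n\rceil,\qquad t:=nk-D,
\]
so that $0\leq t<n$. The space of $m\times p$ polynomial matrices whose $i$th row has degree at most $d_i$ is denoted by $\FF[\la]^{m\times p}_\ud$ and has its Euclidean topology. For $M(\la)$ in this space, $M_\ud$ is the constant matrix whose $i$th row is the coefficient of $\la^{d_i}$ in the $i$th row of $M(\la)$.

A polynomial matrix is a \emph{minimal basis} if its rows are a basis of a subspace of $\FF(\la)^p$ and their degrees have the least possible sum among the polynomial bases of that subspace. Equivalently, it has full row rank at every $\la_0\in\CC$ and the leading coefficients of its rows are linearly independent. Minimal bases $M(\la)$ and $N(\la)$ of sizes $m\times p$ and $n\times p$ are \emph{dual} if $M(\la)N(\la)^T=0$. The row degrees of $N(\la)$ are then the \emph{right minimal indices} of $M(\la)$, and their sum equals the sum of the row degrees of $M(\la)$. Every polynomial vector in the span of the rows $N_j$ of a minimal basis has the form $\sum_j q_jN_j$ with polynomial $q_j$, and
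\begin{equation}\label{eq.predict}
\deg\sum_j q_jN_j=\max_j\,(\deg q_j+\deg N_j).
\end{equation}
All these facts are proved in \cite{For}. Given a list $\ue=(\ve_1\leq\cdots\leq\ve_n)$ of nonnegative integers with sum $D$, we write $\cM_{\ud,\ue}\subset\FF[\la]^{m\times p}_\ud$ for the set of minimal bases with row degrees $\ud$ and right minimal indices $\ue$.

The \emph{trimmed Sylvester matrix} $T_l=T_l(M)\in\FF^{(lm+D)\times lp}$ is the matrix, in monomial bases, of the map $x(\la)\mapsto M(\la)x(\la)$ from the vectors of degree less than $l$ to the vectors whose $i$th entry has degree less than $l+d_i$. The matrix $M(\la)$ has \emph{full-trimmed-Sylvester-rank} if every $T_l$ has full rank. The set of these matrices is denoted by $\TS$.

\begin{theorem}[{\cite[Lemma 5.2, Theorems 5.3 and 6.2]{DV}}]\label{thm.DV}
The set $\TS$ is open and dense in $\FF[\la]^{m\times p}_\ud$, and $\TS=\cM_{\ud,\ue}$ for the list
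\begin{equation}\label{eq.generic}
\ue=(\underbrace{k-1,\ldots,k-1}_{t},\underbrace{k,\ldots,k}_{n-t}).
\end{equation}
On $\TS$, the matrix $T_l$ has full column rank for $l<k$ and full row rank for $l\geq k$, and $M_\ud$ has rank $m$.
\end{theorem}

\begin{definition}
A continuous dual basis on a subset of $\cM_{\ud,\ue}$ is a map $\cN$ that assigns to each $M$ in the subset a minimal basis $\cN(M)$ dual to $M$, whose coefficients depend continuously on those of $M$.
\end{definition}

The degree of each row of $\cN(M)$ is a lower semicontinuous function of $M$, and the sum of these degrees is $D$. Hence each of them is locally constant. After sorting the rows, we may and will assume that the $j$th row of $\cN(M)$ has degree $\ve_j$.

We turn to topology. Standard tools, such as the Hurewicz and Whitehead theorems, Alexander duality and mapping telescopes, can be found in \cite{Hat}, and localization at a prime in \cite{HMR}. We write
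\[
K_r:=SU(r)\ \text{ if }\FF=\CC,\qquad K_r:=SO(r)\ \text{ if }\FF=\RR .
\]
There is a retraction $\varrho$ of the identity component of $GL_r(\FF)$ onto $K_r$: take the unitary polar factor and divide its first column by its determinant. The next theorem collects classical facts; see \cite{Bott,BM,MT,Ste}. All homomorphisms in it are induced by the standard inclusions.

\begin{theorem}\label{thm.groups}
Let $r\geq2$. The homotopy groups of $K_r$ are finitely generated, and the following statements hold.
\begin{itemize}
\item[\rm(a)] $\pi_{2r}(SU(r))\cong\ZZ/r!$, and $\pi_{2r}(SU(q))=0$ for $q>r$.
\item[\rm(b)] The class $\tau_r\in\pi_{r-1}(SO(r))$ of the tangent bundle of $S^r$ maps to zero in $\pi_{r-1}(SO(r+1))$. It has infinite order if $r$ is even, and order two if $r$ is odd and $r\neq3,7$.
\item[\rm(c)] Let $r\in\{3,7\}$ and $q\geq r+2$. Then $\pi_{r-1}(SO(r))=0$, both $\pi_r(SO(r))$ and $\pi_r(SO(q))$ are infinite cyclic, the map $\pi_r(SO(r))\to\pi_r(SO(q))$ is multiplication by $\pm2$, and $\pi_r(SO(r+1))\to\pi_r(SO(q))$ is onto.
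\item[\rm(d)] Every homotopy group of $SU(r)$, and of $SO(r)$ for $r$ odd, has rank at most one.
\end{itemize}
\end{theorem}

The last result that we need is Lin's mod $2$ version of Hubbuck's torus theorem \cite{Hub}.

\begin{theorem}[{\cite[Theorem 1]{Lin}}]\label{thm.torus}
Let $Y$ be a simply connected CW complex such that $H^*(Y;\ZZ/2)$ is finite. If $Y$ has a homotopy commutative multiplication with a unit, then $\widetilde H^*(Y;\ZZ/2)=0$.
\end{theorem}

\section{Kernels of trimmed Sylvester matrices and existence results}\label{sec.exist}

In this section we express the problem in terms of two vector bundles over $\TS$, and we trivialize them in the cases announced in the introduction.

We identify $\ker T_l$ with the space of right null vectors of $M(\la)$ of degree less than $l$. By Theorem \ref{thm.DV}, $\cA:=\ker T_k$ and $\ker T_{k+1}$ are smooth vector bundles over $\TS$ of ranks $t$ and $t+n$. The fiber of $\cA$ is spanned by the $t$ rows of degree $k-1$ of any dual minimal basis. These rows are independent over $\FF(\la)$, so $\cA\cap\la\cA=0$. Taking an orthogonal complement, we get
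\begin{equation}\label{eq.AB}
\ker T_{k+1}=\cA\oplus\la\cA\oplus\cB ,
\end{equation}
where $\cB$ is a smooth bundle of rank $n-t$.

\begin{lemma}\label{lem.bundles}
The following statements hold.
\begin{itemize}
\item[\rm(a)] If $\cA$ and $\cB$ are trivial, then $\TS$ has a continuous dual basis, which can be taken of class $C^\infty$.
\item[\rm(b)] $\cA$ and $\cB$ are stably trivial. Each of them is trivial if its rank is at most one.
\item[\rm(c)] If $t=0$, then $\cB\cong\ker M_\ud$. If $k=1$, then $\cB$ is trivial.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A smooth bundle that has a continuous frame has a smooth one. Frames of $\cA$ and $\cB$ give $n$ polynomial null vectors of $M(\la)$. They span the rational null space, because \eqref{eq.AB} contains the rows of a dual minimal basis. The sum of their degrees is at most $t(k-1)+(n-t)k=D$, so they form a minimal basis.

(b) The kernel of a surjection between trivial bundles is stably trivial. This applies to $\cA$ and to $\ker T_{k+1}$, and \eqref{eq.AB} then gives the claim for $\cB$. A stably trivial line bundle is trivial, as is seen by taking top exterior powers.

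(c) Taking the coefficient of $\la^k$ maps $\ker T_{k+1}$ into $\ker M_\ud$. The kernel of this map is $\cA$, so it is onto by a dimension count. This proves the first claim. If $k=1$, the map sends $\la\cA$ onto $\cA=\ker T_1$, and so $\cB\cong\ker M_\ud/\ker T_1$. In this case $T_1$ has full row rank, and it consists of the rows of $M_\ud$ and $D$ further rows. These further rows map $\ker M_\ud/\ker T_1$ isomorphically onto $\FF^D$.
\end{proof}

The next lemma is the source of the dependence on the individual row degrees. Part (a) is used in this section and part (b) in Section \ref{sec.obstr}.

\begin{lemma}\label{lem.klein}
Let $r\geq3$ be odd.
\begin{itemize}
\item[\rm(a)] The set $\cR$ of real $2\times(r+2)$ Hankel matrices of rank two is homotopy equivalent to $S^r$.
\item[\rm(b)] Let $a,b\geq1$ with $a+b=r+2$. The set $\cR_{a,b}$ of real matrices $[H_1\ H_2]$ of rank two, with $H_1$ and $H_2$ Hankel of sizes $2\times a$ and $2\times b$, is connected and satisfies $\pi_r(\cR_{a,b})\cong\ZZ/2$.
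\end{itemize}
\end{lemma}

\begin{proof}
Let $v_a(\theta)\in\RR^{a+1}$ be the vector $(\cos^{a-s}\theta\,\sin^s\theta)_{s=0}^a$ divided by its norm. Then $v_a(\theta+\pi)=(-1)^av_a(\theta)$. A $2\times a$ Hankel matrix is annihilated on the left by $(\sin\theta,-\cos\theta)$ if and only if its defining sequence is a multiple of $v_a(\theta)$. Moreover, a matrix of rank one with two rows determines $\theta$ modulo $\pi$.

It follows that $\cR$ deformation retracts onto $S^{r+2}\setminus\Sigma$, where $\Sigma=\{\pm v_{r+2}(\theta)\}$. Since $r$ is odd, $\Sigma$ is a single circle. Its complement is simply connected by general position and has the homology of $S^r$ by Alexander duality. This proves (a).

In the same way, $\cR_{a,b}$ deformation retracts onto $S^{r+3}\setminus\Sigma'$, where
\[
\Sigma'=\{(c_1v_a(\theta),c_2v_b(\theta)):\ c_1^2+c_2^2=1,\ 0\leq\theta\leq\pi\}.
\]
Exactly one of $a$ and $b$ is odd. Hence the circles at $\theta=0$ and $\theta=\pi$ are identified by a reflection, and $\Sigma'$ is a Klein bottle. Its complement is $(r-1)$-connected by general position. The Hurewicz theorem and Alexander duality give $\pi_r(\cR_{a,b})\cong H^2(\Sigma';\ZZ)\cong\ZZ/2$.
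\end{proof}

\begin{theorem}\label{thm.exist}
The set $\TS$ has a continuous dual basis of class $C^\infty$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $n=1$;
\item[\rm(ii)] $n=2$ and $D$ is odd;
\item[\rm(iii)] $D=n-1$ or $D=n$;
\item[\rm(iv)] $\FF=\RR$, $m=1$, $n\in\{3,7\}$, and $n$ divides $D$;
\item[\rm(v)] $\FF=\RR$, $n\in\{4,8\}$, $D=n+1$, and only one $d_i$ is nonzero.
\end{itemize}
\end{theorem}

\begin{proof}
We check that $\cA$ and $\cB$ are trivial by means of Lemma \ref{lem.bundles}. In cases (i) and (ii), both have rank at most one. In case (iii), $k=1$ and $t\leq1$.

In case (iv), $t=0$ and $\cB\cong\ker M_\ud$. Identify $\RR^{n+1}$ with the quaternions or the octonions, and let $E_1,\ldots,E_n$ be the matrices of left multiplication by the imaginary units. Then $E_1M_\ud^T,\ldots,E_nM_\ud^T$ is a frame of $\ker M_\ud$.

In case (v), $k=2$, the bundle $\cB$ has rank one, and $\cA$ has rank $r:=n-1\in\{3,7\}$. The matrix $M(\la)$ consists of a row $f(\la)$ of degree $D=r+2$ and a constant matrix $C$ with $m-1$ independent rows. The matrix $T_1$ has size $(p+1)\times p$ and full column rank, so its signed maximal minors form a nonzero left null vector. Let $h=(h_0,\ldots,h_D)$ be the part of this vector that corresponds to the coefficients of $f(\la)$. It depends continuously on $M$, and it is nonzero because $C$ has full row rank.

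Regard $h$ as a linear functional on the polynomials of degree at most $D$. The map $x\mapsto f(\la)x$ is injective on $\ker C$ and sends it into $\ker h$. Both spaces have dimension $D$, so this is an isomorphism $\ker C\to\ker h$. Now $x_0+\la x_1$ belongs to $\cA$ if and only if $x_0,x_1\in\ker C$ and $fx_0=-\la fx_1$. Therefore $x_0+\la x_1\mapsto u=fx_1$ is an isomorphism from $\cA$ onto
\[
\{u:\ \deg u<D,\ h(u)=h(\la u)=0\}=\ker\begin{bmatrix}h_0&\cdots&h_{D-1}\\ h_1&\cdots&h_D\end{bmatrix}.
\]
This kernel has dimension $D-2$, so the Hankel matrix lies in $\cR$. Thus $\cA$ is the pullback of a real bundle of rank $r$ over $\cR$. Every such bundle is trivial, by Lemma \ref{lem.klein}-(a) and because $\pi_{r-1}(SO(r))=0$.
\end{proof}

\section{Dual minimal bases from mosaic Hankel matrices}\label{sec.hankel}

To prove that there are no other cases, we need large families of dual minimal bases with prescribed row degrees on both sides. In this section we obtain them from Hankel matrices. The construction is a variant of the known relation between nonsingular mosaic Hankel matrices and matrix Pad\'e systems \cite{LBC}. We give a direct proof in the form that we need.

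\begin{definition}
Let $\ue=(\ve_1,\ldots,\ve_n)$ and $\ud$ be lists of nonnegative integers with the same sum $D$. We denote by $\cH_{\ue,\ud}$ the set of nonsingular $D\times D$ matrices $H=[H_{ji}]$ over $\FF$ whose blocks are Hankel matrices
\[
H_{ji}=\big[h^{ji}_{b+a}\big]_{0\leq b<\ve_j,\ 0\leq a<d_i},\qquad 1\leq j\leq n,\quad 1\leq i\leq m .
\]
\end{definition}

Let $\Lambda_\ud=\mathrm{diag}(\la^{d_i})$ and $\Lambda_\ue=\mathrm{diag}(\la^{\ve_j})$. For $H\in\cH_{\ue,\ud}$, let $G_H(\la)$ be the $n\times m$ matrix whose $(j,i)$ entry is $\sum_{s=0}^{\ve_j+d_i-2}h^{ji}_s\la^{-s-1}$, or zero if the block $H_{ji}$ is empty. Finally, put
\[
W_H(\la):=\begin{bmatrix}\Lambda_\ud^{-1}&0\\ \Lambda_\ue G_H&\Lambda_\ue\end{bmatrix},
\]
and observe that $\det W_H=1$.

\begin{lemma}\label{lem.Z}
For each $H\in\cH_{\ue,\ud}$ there is a unique polynomial matrix $Z_H(\la)$ such that $W_H(\la)Z_H(\la)\to I_p$ as $\la\to\infty$. It depends continuously on $H$ and has determinant one. Moreover,
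\[
M_H:=\begin{bmatrix}I_m&0\end{bmatrix}Z_H\qquad\text{and}\qquad N_H^T:=Z_H^{-1}\begin{bmatrix}0\\ I_n\end{bmatrix}
\]
define dual minimal bases with row degrees $\ud$ and $\ue$, respectively.
\end{lemma}

\begin{proof}
Given $\xi\in\FF^m$ and $\eta\in\FF^n$, we look for polynomial vectors $x,y$ with $W_H\binom{x}{y}\to\binom{\xi}{\eta}$. The first block row says that $x_i$ is $\xi_i\la^{d_i}$ plus a polynomial of degree less than $d_i$. This leaves $D$ unknown coefficients in $x$. The second block row says that
\[
(G_Hx)_j+y_j=\eta_j\la^{-\ve_j}+O(\la^{-\ve_j-1}),\qquad j=1,\ldots,n .
\]
The coefficients of $\la^{-1},\ldots,\la^{-\ve_j}$ in these equations form a linear system for the $D$ unknowns, and the matrix of this system is $H$. The coefficients of the nonnegative powers then determine $y$. This proves existence, uniqueness and continuity.

The polynomial $\det Z_H=\det(W_HZ_H)$ tends to $1$ at infinity, so it equals $1$. Hence $M_H$ and $N_H$ are polynomial, have full row rank at every $\la_0\in\CC$, and satisfy $M_HN_H^T=0$. Finally,
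\[
\Lambda_\ud^{-1}M_H=\begin{bmatrix}I_m&0\end{bmatrix}W_HZ_H\to\begin{bmatrix}I_m&0\end{bmatrix},\qquad
N_H^T\Lambda_\ue^{-1}=(W_HZ_H)^{-1}\begin{bmatrix}0\\ I_n\end{bmatrix}\to\begin{bmatrix}0\\ I_n\end{bmatrix}.
\]
So the rows have the stated degrees and independent leading coefficients.
\end{proof}

Let $\Gamma$ be the group of matrices $U\in GL_n(\FF)$ that commute with $\Lambda_\ue$, that is, with $U_{jl}=0$ whenever $\ve_j\neq\ve_l$. It acts on $\cH_{\ue,\ud}$ by $(U\cdot H)_{ji}=\sum_lU_{jl}H_{li}$. We write $\widehat U:=I_m\oplus U$. The next theorem is the only place where the existence of a continuous dual basis is used directly.

\begin{theorem}\label{thm.Phi}
If $\cM_{\ud,\ue}$ has a continuous dual basis, then there is a continuous map $\Phi:GL_p(\FF)\times\cH_{\ue,\ud}\to\Gamma$ such that
\begin{equation}\label{eq.equiv}
\Phi(\widehat Ug,\,U\cdot H)=U\,\Phi(g,H)\qquad\text{for all }U\in\Gamma .
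\end{equation}
\end{theorem}

\begin{proof}
Let $\cN$ be the continuous dual basis. Since $M_Hg\in\cM_{\ud,\ue}$, we can define
\[
Q(g,H):=\begin{bmatrix}0&I_n\end{bmatrix}Z_H\,g\;\cN(M_Hg)^T .
\]
The first $m$ rows of $Z_Hg\,\cN(M_Hg)^T$ are zero, so $g\,\cN(M_Hg)^T=N_H^TQ$. By \eqref{eq.predict}, $\deg Q_{lj}\leq\ve_j-\ve_l$. Thus $Q$ is block triangular with constant diagonal blocks, one for each value in $\ue$. These blocks are nonsingular because $Q$ is. Let $\Phi(g,H)\in\Gamma$ be the block diagonal part of $Q$.

For $U\in\Gamma$ we have $G_{U\cdot H}=UG_H$, and hence $W_{U\cdot H}=\widehat UW_H\widehat U^{-1}$. By uniqueness, $Z_{U\cdot H}=\widehat UZ_H\widehat U^{-1}$. So replacing $(g,H)$ by $(\widehat Ug,U\cdot H)$ replaces $Z_Hg$ by $\widehat UZ_Hg$. This does not change $M_Hg$, and it replaces $Q$ by $UQ$.
\end{proof}

If a value $e$ occurs exactly $r$ times in $\ue$, we write $\Phi_e$ for the corresponding $r\times r$ diagonal block of $\Phi$. We regard $GL_r(\FF)$ as the subgroup of $\Gamma$ in which the other blocks are identity matrices. The resulting map $\iota:K_r\to K_p$, $\iota(U)=\widehat U$, is the standard inclusion up to a permutation of coordinates.

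\section{Concatenation of striped Hankel matrices}\label{sec.concat}

We write $\cH_\ue:=\cH_{\ue,(D)}$ for the set of nonsingular \emph{striped} Hankel matrices, which have only one block column. Cutting a Hankel block into consecutive groups of columns gives Hankel blocks. Therefore
\begin{equation}\label{eq.cut}
\cH_\ue\subseteq\cH_{\ue,\ud}\qquad\text{for every list $\ud$ with sum $D$},
\end{equation}
and an obstruction found in $\cH_\ue$ applies to all the distributions of the row degrees at once. In this section we define an operation that adds the lists $\ue$, and we prove the commutativity property that we need. The operation plays the role that the addition of rational functions plays in the work of Segal \cite{Seg} and Cazanave \cite{Caz}.

The lists in this section have length $n$ and positive sum, and they need not be sorted. An element of $\cH_\ue$ is given by $n$ sequences $h^j=(h^j_0,\ldots,h^j_{L_j})$, where $L_j=D+\ve_j-2$ and $D$ is the sum of $\ue$. When $\ve_j=0$, we take $h^j$ to be the zero sequence of that length. A \emph{rescaling} is a map $h^j_s\mapsto c_j\,c^s\,h^j_s$ with $c,c_j>0$. It multiplies rows and columns by positive numbers, so it maps $\cH_\ue$ to itself and is homotopic to the identity.

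\begin{definition}
Let $H$ and $H'$ be striped Hankel matrices of types $\ue$ and $\ue'$, and let $w>0$. Their concatenation $H*_wH'$ is the striped Hankel matrix of type $\ue+\ue'$ whose $j$th sequence is
\[
\big(h^j_0,\ldots,h^j_{L_j},\ 0,\ w\,h'^j_0,\ w^2h'^j_1,\ldots,w^{L'_j+1}h'^j_{L'_j}\big).
\]
For $w=(w_1,\ldots,w_{q-1})$, we put
\[
P_w(H_1,\ldots,H_q):=H_1*_{w_1}\big(H_2*_{w_2}(\cdots*_{w_{q-1}}H_q)\big).
\]
\end{definition}

If $\chi$ is a list of $r$ ones and $n-r$ zeros, then $\cH_\chi=GL_r(\FF)$. So ordinary nonsingular matrices can be concatenated.

\begin{example}
For $n=2$, $\chi=(1,1)$ and $U,V\in GL_2(\FF)$, we obtain the following matrix of type $(2,2)$:
\[
U*_wV=\left[\begin{array}{cccc}
u_{11}&u_{12}&0&wv_{11}\\
u_{12}&0&wv_{11}&w^2v_{12}\\ \hline
u_{21}&u_{22}&0&wv_{21}\\
u_{22}&0&wv_{21}&w^2v_{22}
\end{array}\right].
\]
Divide rows $2$ and $4$ by $w^{1/2}$, and columns $3$ and $4$ by $w^{1/2}$ and $w^{3/2}$. As $w\to\infty$, the result tends to a row permutation of $U\oplus V$.
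\end{example}

The next lemma shows that this happens in general.

\begin{lemma}\label{lem.concat}
Let $H_l$ range over a compact subset of $\cH_{\ue^l}$, for $l=1,\ldots,q$. After a fixed permutation of the rows, and positive row and column scalings that depend only on $w$, the matrix $P_w(H_1,\ldots,H_q)$ tends uniformly to $H_1\oplus\cdots\oplus H_q$ as $\min_\nu w_\nu\to\infty$. In particular, there is a $w_0$ such that, when all $w_\nu\geq w_0$, the maps $P_w$ take values in $\cH_{\ue^1+\cdots+\ue^q}$ and are homotopic to each other.
\end{lemma}

\begin{proof}
Let $a_\nu$ be the sum of the orders of $H_1,\ldots,H_\nu$, let $b_{\nu j}=\ve^1_j+\cdots+\ve^\nu_j$, and write $x_+=\max(x,0)$. The $j$th sequence of $P_w$ is obtained by joining the $j$th sequences of the $H_l$, with a zero between consecutive ones, and multiplying the term in position $s$ by
\begin{equation}\label{eq.weight}
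\prod_{\nu=1}^{q-1}w_\nu^{(s-a_\nu-b_{\nu j}+1)_+}.
\end{equation}
Consider the entry in column $a$ and in row $b$ of the $j$th stripe, both counted from zero. Then $s=a+b$, and the exponent of $w_\nu$ is $(\alpha_\nu+\beta_\nu)_+$, where
\[
\alpha_\nu=a-a_\nu+\tfrac12,\qquad \beta_\nu=b-b_{\nu j}+\tfrac12 .
\]
Divide that column by $\prod_\nu w_\nu^{(\alpha_\nu)_+}$ and that row by $\prod_\nu w_\nu^{(\beta_\nu)_+}$. The exponent of $w_\nu$ becomes $0$ if $\alpha_\nu$ and $\beta_\nu$ have the same sign, and at most $-1/2$ otherwise. The signs agree for all $\nu$ exactly when $a_{l-1}\leq a<a_l$ and $b_{l-1,j}\leq b<b_{lj}$ for some $l$. The entries in these positions are those of $H_l$. This proves the convergence. The last claim follows because the set of $w$ with all $w_\nu\geq w_0$ is convex.
\end{proof}

By concatenating $1\times1$ matrices, we see in particular that every $\cH_\ue$ is nonempty.

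\begin{lemma}\label{lem.comm}
Let $\chi$ be a list of $r\geq2$ ones and $n-r$ zeros, let $e\geq2$, and let $H_0\in\cH_{\underline\rho}$. If all the entries of $w$ are large, then the homotopy class of
\[
F:K_r^{\,e}\to\cH_{e\chi+\underline\rho},\qquad F(U_1,\ldots,U_e)=P_w(U_1,\ldots,U_e,H_0),
\]
does not change when the arguments $U_1,\ldots,U_e$ are permuted. The same holds when $\underline\rho=0$ and $H_0$ is omitted.
\end{lemma}

\begin{proof}
For any type $\ue$, regard $h^j$ as the functional $x^sy^{L_j-s}\mapsto h^j_s$ on binary forms of degree $L_j$. Then $H$ is the matrix of the bilinear form $((g_j),f)\mapsto\sum_jh^j(g_jf)$, where $g_j$ and $f$ are forms of degrees $\ve_j-1$ and $D-1$. This form remains nondegenerate if all the $h^j$ are composed with the same rotation of the variables. Rotating through the angles from $0$ to $\pi/2$ shows that the map
\[
R:\cH_\ue\to\cH_\ue,\qquad (Rh)^j_s=(-1)^sh^j_{L_j-s},
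\]
is homotopic to the identity.

We first consider two factors. The nonzero sequences of $U*_wV$ have the form
\[
(u_0,\ldots,u_{r-1},0,wv_0,\ldots,w^rv_{r-1}).
\]
If we apply $R$ and then multiply the term in position $s$ by $w^{s-r}$, we obtain the corresponding sequence of
\[
(RV)*_w\big((-1)^{r+1}RU\big).
\]
The matrix $(-1)^{r+1}I_r$ belongs to the connected group $K_r$. So both $V\mapsto RV$ and $U\mapsto(-1)^{r+1}RU$ are homotopic to the inclusion $K_r\subset\cH_\chi$. These two homotopies have compact images that do not depend on $w$. By Lemma \ref{lem.concat}, for large $w$,
\begin{equation}\label{eq.swap}
U*_wV\simeq V*_wU\qquad\text{as maps }K_r\times K_r\to\cH_{2\chi}.
\end{equation}

In general, it suffices to exchange two consecutive arguments $U_\nu$ and $U_{\nu+1}$. By \eqref{eq.weight}, $F$ is the concatenation, with the parameters other than $w_\nu$, of $U_1,\ldots,U_{\nu-1}$, of $U_\nu*_{w_\nu}U_{\nu+1}$, and of rescalings of the remaining factors. These rescalings depend only on $w_\nu$ and on the types. Fix a large $w_\nu$ and a homotopy \eqref{eq.swap}. Its image is compact. Hence, when the other parameters are large enough, Lemma \ref{lem.concat} turns it into a homotopy in $\cH_{e\chi+\underline\rho}$ that exchanges $U_\nu$ and $U_{\nu+1}$. Increasing the parameters does not change the homotopy class of $F$, so the proof is complete.
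\end{proof}

\section{Obstructions coming from repeated minimal indices}\label{sec.obstr}

This section shows that a repeated right minimal index almost always excludes a continuous dual basis. We treat first the indices different from $1$, for an arbitrary list $\ue$, and then the one generic list that is left.

We call a map $\omega:K_r\times K_r\to K_r$ \emph{homotopy symmetric} if $\omega(I,I)=I$ and $\omega$ is homotopic to $(U,V)\mapsto\omega(V,U)$. Note that a homotopy between based maps into a topological group can be made based, by multiplying it at each time by the inverse of its value at the base point.

\begin{lemma}\label{lem.mean}
Assume that $\cM_{\ud,\ue}$ has a continuous dual basis and that a value $e\neq1$ occurs exactly $r\geq2$ times in $\ue$. Then there are a based map $\phi:K_p\to K_r$ and a homotopy symmetric map $\omega$ such that $\psi:=\omega(\,\cdot\,,I)$ satisfies
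\begin{equation}\label{eq.mean}
\phi_*\iota_*=1-e\,\psi_*\qquad\text{on }\pi_i(K_r),\quad i\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ have ones in the positions $j$ with $\ve_j=e$, and let $\underline\rho=\ue-e\chi$. If $e\geq2$, let $F$ be the map of Lemma \ref{lem.comm}. If $e=0$, let $F$ be any point of $\cH_\ue$. The weights \eqref{eq.weight} are the same for all $j$ with $\ve_j=e$. Therefore $F(U,\ldots,U)=U\cdot F_0$, where $F_0:=F(I,\ldots,I)$. Using Theorem \ref{thm.Phi} and \eqref{eq.cut}, define $\Psi:K_p\times K_r^{\,e}\to K_r$ by
\[
\Psi(g,U_1,\ldots,U_e):=\varrho\Big(\Phi_e\big(g,F(U_1,\ldots,U_e)\big)\,\Phi_e(I,F_0)^{-1}\Big).
\]
The argument of $\varrho$ lies in the identity component because the domain is connected. By \eqref{eq.equiv},
\[
\Psi(\widehat U,U,\ldots,U)=U .
\]
Let $\phi,\psi_1,\ldots,\psi_e$ be the restrictions of $\Psi$ to the factors of its domain. The homotopy groups of a product are the direct sums of those of the factors, so $\phi_*\iota_*+\sum_\nu\psi_{\nu*}=1$. If $e=0$, take $\omega$ constant. If $e\geq2$, Lemma \ref{lem.comm} shows that all the $\psi_\nu$ are homotopic and that $\omega(U,V):=\Psi(I,U,V,I,\ldots,I)$ is homotopy symmetric.
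\end{proof}

For some values of $e$, the identity \eqref{eq.mean} is already contradictory. For instance, if $\FF=\CC$, its left hand side vanishes on $\pi_{2r}(SU(r))\cong\ZZ/r!$, and so $e$ must be prime to $r!$. To exclude all values of $e$, we need the following consequence of the torus theorem. Its proof uses the standard technique of splitting an $H$-space by means of telescopes.

\begin{lemma}\label{lem.nil}
Let $K$ be $SU(r)$ with $r\geq2$, or $SO(r)$ with $r\geq3$ odd. Let $\omega:K\times K\to K$ be homotopy symmetric, and let $\psi=\omega(\,\cdot\,,I)$. Then $\psi_*$ is nilpotent on $\pi_i(K)/2\pi_i(K)$ for every $i\geq2$.
\end{lemma}

\begin{proof}
Lift $\omega$ and a based homotopy to the universal cover $\widetilde K$, which is a compact Lie group. For $f\in\ZZ[z]$, pointwise products and inverses of iterates of $\psi$ give a map $f(\psi):\widetilde K\to\widetilde K$ that induces $f(\psi_*)$ on homotopy groups. Let $X$ be the localization of $\widetilde K$ at $2$, and keep the same names for the localized maps. Then $\pi_i(X)=\pi_i(K)\otimes\ZZ_{(2)}$ for $i\geq2$. This is a finitely generated $\ZZ_{(2)}$-module. By Nakayama's lemma, an endomorphism of such a module is bijective as soon as it is bijective modulo $2$.

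\emph{Step 1: splitting the homotopy groups.} By Theorem \ref{thm.groups}-(d), $\psi_*$ acts on $\pi_i(K)$ modulo torsion as multiplication by an integer $a_i$. Fix $l\geq2$. The torsion subgroup of $\bigoplus_{2\leq i\leq l}\pi_i(X)$ is finite, so some power $\psi_*^b$, $b\geq1$, is idempotent on it. Put
\[
f_l(z)=z^b\prod_{2\leq i\leq l,\ a_i\text{ even}}(z-a_i),\qquad
g_l(z)=(z^b-1)\prod_{2\leq i\leq l,\ a_i\text{ odd}}(z-a_i).
\]
Then $f_l(\psi_*)g_l(\psi_*)=0$ on $\pi_i(X)$ for $i\leq l$. The polynomials $f_l$ and $g_l$ are monic and coprime modulo $2$. Their resultant is therefore odd, and they generate the unit ideal of $\ZZ_{(2)}[z]$. Hence, for $i\leq l$,
\[
\pi_i(X)=V_i\oplus V'_i,\qquad V_i=\ker g_l(\psi_*),\quad V'_i=\ker f_l(\psi_*).
\]
The map $\psi_*$ is bijective on $V_i$ and nilpotent on $V'_i/2V'_i$. It follows that $V_i=\bigcap_j\psi_*^j\pi_i(X)$, and that $V'_i$ is the set of $x$ such that $\psi_*^jx\to0$ in the $2$-adic topology. So the decomposition does not depend on $l$. We have to prove that every $V_i$ is zero.

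\emph{Step 2: splitting the space.} Modulo $2$, $f_l$ is a power of $z$ and $g_l$ has constant term $1$. Thus, for all $i$ and $l$, the map $f_l(\psi_*)$ is bijective on $V_i$ and $g_l(\psi_*)$ is bijective on $V'_i$. For $l\geq i$, each of them vanishes on the other summand. Let $Y$ be the mapping telescope of the sequence $f_2(\psi),f_3(\psi),\ldots$ of self-maps of $X$, and let $Y'$ be that of $g_2(\psi),g_3(\psi),\ldots$. The inclusions $u:X\to Y$ and $u':X\to Y'$ of the first terms induce on $\pi_i$ the projections onto $V_i$ and $V'_i$. Therefore $(u,u'):X\to Y\times Y'$ is a homotopy equivalence. Restricting a homotopy inverse to $Y$ gives a map $v:Y\to X$ such that $uv\simeq\mathrm{id}$ and $v_*\pi_i(Y)=V_i$.

\emph{Step 3: the torus theorem.} The map $u\psi v:Y\to Y$ is bijective on homotopy groups, so it has a homotopy inverse $\sigma$. The map
\[
\sigma\circ u\circ\omega\circ(v\times v):Y\times Y\to Y
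\]
is homotopy commutative, and its restriction to each factor is homotopic to the identity. So it is homotopic to a multiplication with a unit. The space $Y$ is simply connected, and $H^*(Y;\ZZ/2)$ is a direct summand of the finite group $H^*(\widetilde K;\ZZ/2)$. By Theorem \ref{thm.torus}, $\widetilde H^*(Y;\ZZ/2)=0$. If $V_i$ were the first nonzero homotopy group of $Y$, the Hurewicz theorem would give $H_i(Y;\ZZ/2)\cong V_i/2V_i\neq0$. Hence all the $V_i$ are zero.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm.repeated}
Assume that $\cM_{\ud,\ue}$ has a continuous dual basis and that a value $e\neq1$ occurs exactly $r\geq2$ times in $\ue$. Then $\FF=\RR$, $m=1$, and $n=r\in\{3,7\}$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lem.mean} and the inequality $p>r$. Suppose first that $\FF=\RR$ and $r$ is even. Since $\iota_*\tau_r=0$, equation \eqref{eq.mean} gives $\tau_r=e\psi_*\tau_r$, and so $\tau_r=e^j\psi_*^j\tau_r$ for all $j\geq1$. As $e=0$ or $e\geq2$, this is impossible for an element of infinite order in a finitely generated abelian group.

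In all the other cases Lemma \ref{lem.nil} applies. For $i\geq2$, it shows that $\phi_*\iota_*=1-e\psi_*$ is bijective on $\pi_i(K_r)/2\pi_i(K_r)$, and hence on $\pi_i(K_r)\otimes\ZZ_{(2)}$. In particular, the kernel of $\iota_*$ contains no element of order two. By Theorem \ref{thm.groups}-(a) this excludes $\FF=\CC$, and by part (b) it forces $r\in\{3,7\}$. If $p\geq r+2$, part (c) says that $\iota_*$ is zero modulo $2$ on $\pi_r(SO(r))\cong\ZZ$, which is again a contradiction. So $p=r+1$, that is, $m=1$ and $n=r$.
\end{proof}

A repeated index equal to $1$ gives only one factor to concatenate, so it requires a different argument.

\begin{theorem}\label{thm.one}
Let $n\geq3$ and $\ue=(1,\ldots,1,2)$. If $\cM_{\ud,\ue}$ has a continuous dual basis, then $\FF=\RR$, $n\in\{4,8\}$, and only one $d_i$ is nonzero.
\end{theorem}

\begin{proof}
Put $r=n-1$, so that $D=r+2$. For $V\in K_n$ with last row $(v_1,\ldots,v_n)$, let
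\[
F(V):=\left[\begin{array}{c|c}V&0\\ \hline v_2\ \cdots\ v_n\ \ 0&1\end{array}\right].
\]
Its last two rows form a Hankel matrix, so $F(V)\in\cH_\ue$. With $H_0:=F(I)$, we have $F(U\oplus1)=U\cdot H_0$ for $U\in K_r$. By \eqref{eq.equiv}, the map
\[
V\mapsto\varrho\big(\Phi_1(I_m\oplus V,F(V))\,\Phi_1(I,H_0)^{-1}\big)
\]
is a retraction of $K_{r+1}$ onto $K_r$. So the inclusion $K_r\subset K_{r+1}$ is injective on homotopy groups. By Theorem \ref{thm.groups}-(a)-(b), $\FF=\RR$ and $r\in\{3,7\}$.

Suppose now that two of the $d_i$ are nonzero. Let $a$ be the first nonzero one, let $b=D-a\geq1$, and put $\cH':=\cH_{\ue,(a,b)}$. Then $\cH_\ue\subseteq\cH'\subseteq\cH_{\ue,\ud}$. The set $\cH'$ consists of the nonsingular matrices whose last two rows belong to $\cR_{a,b}$. So it is a fiber bundle over $\cR_{a,b}$, and the fiber through $H_0$ deformation retracts onto $O(r)\cdot H_0$. If $o(U):=U\cdot H_0$, Lemma \ref{lem.klein}-(b) gives an exact sequence
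\[
\pi_r(SO(r))\xrightarrow{\ o_*\ }\pi_r(\cH',H_0)\longrightarrow\ZZ/2 .
\]
Let $\gamma$ generate $\pi_r(SO(r))$, and let $\kappa:\pi_r(\cH',H_0)\to\pi_r(GL_D(\RR),H_0)\cong\ZZ$ be induced by the inclusion. As a map into $GL_D(\RR)$, $F$ is homotopic to $V\mapsto V\oplus1$. Hence Theorem \ref{thm.groups}-(c) shows that $\kappa$ is onto and that $\kappa(o_*\gamma)=\pm2$. Choose $\xi$ with $\kappa(\xi)=1$. By exactness, $2\xi=c\,o_*\gamma$ for some integer $c$, and applying $\kappa$ gives $c=\pm1$.

Thus $o_*\gamma$ is divisible by $2$. So is $\iota_*\gamma$, because $p\geq r+2$. But $\Phi_1(\widehat U,o(U))\,\Phi_1(I,H_0)^{-1}=U$. Therefore $\gamma$ is divisible by $2$ in $\pi_r(GL_r(\RR),I)=\pi_r(SO(r))$, which is a contradiction.
\end{proof}

\section{Continuous dual bases of full-trimmed-Sylvester-rank matrices}\label{sec.main}

The previous results combine into the answer to the question posed in the introduction.

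\begin{theorem}\label{thm.main}
Let $\FF=\RR$ or $\FF=\CC$, let $m,n\geq1$, and let $d_1,\ldots,d_m$ be nonnegative integers with sum $D\geq1$. The set of full-trimmed-Sylvester-rank matrices in $\FF[\la]^{m\times(m+n)}_\ud$ has a continuous dual basis if and only if one of the following conditions holds:
\begin{itemize}
\item[\rm(i)] $n=1$;
\item[\rm(ii)] $n=2$ and $D$ is odd;
\item[\rm(iii)] $D=n-1$ or $D=n$;
\item[\rm(iv)] $\FF=\RR$, $m=1$, $n\in\{3,7\}$, and $n$ divides $D$;
\item[\rm(v)] $\FF=\RR$, $n\in\{4,8\}$, $D=n+1$, and only one $d_i$ is nonzero.
\end{itemize}
In these cases it can be taken of class $C^\infty$.
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorem \ref{thm.exist}. Conversely, assume that a continuous dual basis exists and that $n\geq2$. Recall that $\TS=\cM_{\ud,\ue}$ for the list \eqref{eq.generic}.

If $t=0$, the value $k$ occurs $n$ times. Either $k=1$, which gives (iii), or Theorem \ref{thm.repeated} gives (iv).

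If $t>0$, no value occurs $n$ times. By Theorem \ref{thm.repeated}, each value in $\ue$ other than $1$ occurs only once. For $k=1$ this means $t=1$, which gives (iii). For $k\geq3$ it means $t=n-t=1$, which gives (ii). For $k=2$ it means $\ue=(1,\ldots,1,2)$ and $D=n+1$. This gives (ii) if $n=2$, and it gives (v) if $n\geq3$, by Theorem \ref{thm.one}.
\end{proof}

\begin{example}
For $m=1$, Theorem \ref{thm.main} is a statement about $\mu$-bases of parametrized rational curves of degree $D$ in projective $n$-space whose $\mu$-bases have the generic degrees. For plane curves, real or complex, a continuous $\mu$-basis exists if and only if $D$ is odd or $D=2$. In particular, no single continuous formula covers all plane quartics with a $\mu$-basis of degrees $(2,2)$. For complex space curves, it exists only for $D=2$ and $D=3$. For real space curves, it exists if and only if $D=2$ or $3\mid D$.
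\end{example}

\begin{example}
Consider real $2\times6$ matrices with $D=5$. Their generic right minimal indices are $1,1,1,2$ for every $\ud$. A continuous dual basis exists for $\ud=(0,5)$, but not for $\ud=(1,4)$ or $\ud=(2,3)$. Constant rows can also make a difference. For $\FF=\RR$ and $n=3$, a continuous dual basis exists for $\ud=(6)$, but not for $\ud=(0,6)$.
\end{example}

\begin{remark}
The discontinuities cannot be confined to an arbitrarily small neighborhood of the nongeneric matrices. Indeed, the proofs of Theorems \ref{thm.repeated} and \ref{thm.one} evaluate $\Phi$ only on the images of finitely many maps and homotopies with compact domains, and these do not depend on $\cN$. So, when (i)--(v) fail, there is a compact subset of $\TS$ with no continuous dual basis. On this subset the robustness radii of \cite[Theorem 7.3]{DV} are bounded away from zero, and yet every rule for computing dual minimal bases is discontinuous at one of its points.
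\end{remark}

\section{Complex minimal bases with nongeneric right minimal indices}\label{sec.nongeneric}

Theorem \ref{thm.Phi} holds for every list $\ue$. In this section we use it to complete the classification over $\CC$ for all the sets $\cM_{\ud,\ue}$.

\begin{theorem}\label{thm.nongeneric}
Let $\FF=\CC$. The set $\cM_{\ud,\ue}$ has a continuous dual basis if and only if $\ue$ is the generic list \eqref{eq.generic} and one of the conditions {\rm(i)--(iii)} of Theorem \ref{thm.main} holds.
\end{theorem}

\begin{proof}
The only sorted list with sum $D$ and $\ve_n-\ve_1\leq1$ is \eqref{eq.generic}. By Theorem \ref{thm.main}, it suffices to prove that a continuous dual basis forces this inequality.

For each $x\neq0$, the linear map $H\mapsto Hx$ from the striped Hankel matrices of type $\ue$ to $\CC^D$ is onto. Indeed, its transpose is multiplication by a nonzero binary form, which is injective. So the pairs $(H,[x])$ with $Hx=0$ form a vector bundle over $\mathbb{P}^{D-1}$. Its projection, which is the set of singular striped Hankel matrices, is therefore an irreducible hypersurface. The complement of an irreducible hypersurface in a complex vector space has infinite cyclic first homology, so $H_1(\cH_\ue;\ZZ)\cong\ZZ$. Now concatenate $1\times1$ matrices, and let one of them run over the unit circle. By Lemma \ref{lem.concat}, $\det H$ has winding number $1$ along this loop. Hence the homology class of a loop in $GL_p(\CC)\times\cH_\ue$ is determined by the winding numbers of $\det g$ and $\det H$, and these identify the first homology group with $\ZZ^2$.

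The winding number of $\det\Phi_{\ve_n}$ is then a homomorphism $(x,y)\mapsto\alpha x+\beta y$ with $\alpha,\beta\in\ZZ$. Fix $H_0\in\cH_\ue$, and let $U_j(z)\in\Gamma$ be the identity matrix with its $j$th diagonal entry replaced by $z$. As $z$ runs over the unit circle, the loop $(\widehat{U_j(z)},U_j(z)\cdot H_0)$ has class $(1,\ve_j)$. If $\ve_1<\ve_n$, then \eqref{eq.equiv}, with $j=n$ and $j=1$, gives
\[
\alpha+\beta\ve_n=1,\qquad \alpha+\beta\ve_1=0 .
\]
So $\beta(\ve_n-\ve_1)=1$, and $\ve_n-\ve_1=1$.
\end{proof}

\section{Conclusions}\label{sec.concl}

We have determined, over $\RR$ and $\CC$ and for arbitrary row degrees, when the local choices of dual minimal bases found in \cite{DV,VD} can be replaced by one continuous choice on the whole set of full-trimmed-Sylvester-rank matrices. This happens in three families common to both fields and in two further real families. Over $\CC$, we have also shown that it never happens when nongeneric right minimal indices are prescribed. Outside the listed cases, a continuous choice is available only on proper subsets of the generic set, such as the neighborhoods used in perturbation theory.

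Two questions are not settled here. The first is the classification of the real sets $\cM_{\ud,\ue}$ with nongeneric $\ue$, for which Theorem \ref{thm.repeated} gives only a necessary condition. The second is to find, when one continuous rule is not enough, the least number of open subsets with a continuous dual basis that cover $\TS$.

\begin{thebibliography}{99}
\small

\bibitem{Bott} R. Bott, The space of loops on a Lie group, \emph{Michigan Math. J.} 5 (1958), 35--61.

\bibitem{BM} R. Bott and J. Milnor, On the parallelizability of the spheres, \emph{Bull. Amer. Math. Soc.} 64 (1958), 87--89.

\bibitem{BS} R. H. Byrd and R. B. Schnabel, Continuity of the null space basis and constrained optimization, \emph{Math. Programming} 35 (1986), 32--41.

\bibitem{Caz} C. Cazanave, Algebraic homotopy classes of rational functions, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 45 (2012), 511--534.

\bibitem{CKPU} D. Cox, A. R. Kustin, C. Polini, and B. Ulrich, A study of singularities on rational curves via syzygies, \emph{Mem. Amer. Math. Soc.} 222 (2013); arXiv:1102.5072.

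\bibitem{CSC} D. A. Cox, T. W. Sederberg, and F. Chen, The moving line ideal basis of planar rational curves, \emph{Comput. Aided Geom. Design} 15 (1998), 803--827.

\bibitem{DDMV} F. De Ter\'an, F. M. Dopico, D. S. Mackey, and P. Van Dooren, Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials, \emph{Linear Algebra Appl.} 488 (2016), 460--504.

\bibitem{DLPV} F. M. Dopico, P. W. Lawrence, J. P\'erez, and P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, \emph{Numer. Math.} 140 (2018), 373--426.

\bibitem{DV} F. M. Dopico and P. Van Dooren, Robustness and perturbations of minimal bases II: The case with given row degrees, arXiv:1712.03816 (2017).

\bibitem{Eck} B. Eckmann, R\"aume mit Mittelbildungen, \emph{Comment. Math. Helv.} 28 (1954), 329--340.

\bibitem{For} G. D. Forney, Jr., Minimal bases of rational vector spaces, with applications to multivariable linear systems, \emph{SIAM J. Control} 13 (1975), 493--520.

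\bibitem{HS} W. Han and W. Sun, Explicit formulas for $\mu$-bases of planar rational quartic curves, arXiv:2607.15571 (2026).

\bibitem{Hat} A. Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.

\bibitem{Haz} M. Hazewinkel, Moduli and canonical forms for linear dynamical systems II: The topological case, \emph{Math. Systems Theory} 10 (1977), 363--385.

\bibitem{HMR} P. Hilton, G. Mislin, and J. Roitberg, \emph{Localization of Nilpotent Groups and Spaces}, North-Holland, 1975.

\bibitem{HHK} H. Hong, Z. Hough, and I. A. Kogan, Algorithm for computing $\mu$-bases of univariate polynomials, \emph{J. Symbolic Comput.} 80 (2017), 844--874.

\bibitem{Hub} J. R. Hubbuck, On homotopy commutative $H$-spaces, \emph{Topology} 8 (1969), 119--126.

\bibitem{LBC} G. Labahn, B. Beckermann, and S. Cabay, Inversion of mosaic Hankel matrices via matrix polynomial systems, \emph{Linear Algebra Appl.} 221 (1995), 253--279.

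\bibitem{Lin} J. P. Lin, A cohomological proof of the torus theorem, \emph{Math. Z.} 190 (1985), 469--476.

\bibitem{MT} M. Mimura and H. Toda, \emph{Topology of Lie Groups, I and II}, Transl. Math. Monogr. 91, Amer. Math. Soc., 1991.

\bibitem{Seg} G. Segal, The topology of spaces of rational functions, \emph{Acta Math.} 143 (1979), 39--72.

\bibitem{Ste} N. Steenrod, \emph{The Topology of Fibre Bundles}, Princeton University Press, 1951.

\bibitem{VD} P. Van Dooren and F. M. Dopico, Robustness and perturbations of minimal bases, \emph{Linear Algebra Appl.} 542 (2018), 246--281; arXiv:1612.03793.

\end{thebibliography}

\end{document}
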